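\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Communication Thresholds for Moving\\ Network Poles by Retrofit Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retrofit controller is designed from the model of one subsystem and preserves the stability of an unknown network, but it does not move the poles of that network. This paper determines how much communication locally designed controllers need in order to move them. We consider linear time-invariant subsystems drawn, with repetition, from a catalog of models, each of which can be stabilized by a static termination of its port. They are coupled by an unknown static matrix of arbitrary size and gain. Their linear time-invariant controllers exchange messages, without direct feedthrough, over $k-1$ copies of this coupling. We first characterize all stability-preserving designs by a simultaneous triangularization condition, and then derive two sharp thresholds. Let $n$ be the number of unstable actuator and sensor zeros in the catalog, and let $r$ be the sum of the largest actuator and sensor relative degrees. Suppose that no zero lies on the imaginary axis and that the catalog satisfies an explicit nondegeneracy condition. If $k<n+\lfloor r/2\rfloor$, every stability-preserving design retains every pole of every network. If $k\geq n+\lfloor r/2\rfloor$, an explicit design stabilizes every network that has no pole in the open right half-plane. A design that stabilizes all networks up to some positive growth rate exists exactly when $k\geq n+r-1$. The constructions do not require nondegeneracy.
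\end{abstract}

\section{Introduction}

The controllers of a large network are seldom designed by one party. Each operator knows its own equipment and little else, and still the controllers have to work together. This is the problem of distributed design~\cite{LD}. Retrofit control~\cite{I18,I21} addresses it under the sole premise that the network is stable before the new controllers are added. Sasahara, Ishizaki, and Imura~\cite{SII} characterized all retrofit controllers, including those for unstable subsystems.

Their characterization also exposes a limitation. A retrofit controller must leave the transfer matrix between the interconnection signals unchanged. It can reduce the excitation of a network oscillation by local disturbances, but it cannot change the damping of that oscillation. A natural remedy is to let all designers adopt a common rule and let their controllers communicate. We ask whether this helps, and how many channels it takes.

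We use the architecture in which messages travel over copies of the physical coupling. Counting the physical coupling itself, there are $k$ \emph{layers}. Each controller depends only on the type of its subsystem, and the coupling is an arbitrary static matrix. The answer depends on two numbers attached to the catalog of types: the number $n$ of unstable actuator and sensor zeros, and the total relative degree $r$. For nondegenerate catalogs without zeros on the imaginary axis, whose types can be stabilized by static terminations, we prove the following.
\begin{itemize}
\item With fewer than $n+\lfloor r/2\rfloor$ layers, communication does not move a single pole. Any linear design that never destabilizes a network retains all poles of all networks.
\item With $n+\lfloor r/2\rfloor$ layers, one design makes every marginally stable network stable, whatever its size and topology.
\item With $n+r-1$ layers, and with no fewer, one design stabilizes all networks up to a positive growth rate. The supremum of this rate is the smallest real part of an unstable zero.
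\end{itemize}
Distinct zeros in different subsystems add up. Thus heterogeneity has an exact price in communication, which is infinite when the zeros range over a continuum. The lower bounds rest on a characterization of all stability-preserving designs, which needs no nondegeneracy.

Controllers that copy the interconnection of the plant are standard in gain scheduling~\cite{Pack} and distributed control~\cite{LCD,MV}, where the coupling is known or bounded. The scalable designs of~\cite{PV,SMF} likewise rely on quantitative information about the network. Limitations of design from local models were studied in~\cite{LD,FLJ}, in terms of cost ratios for fully actuated subsystems. The closest communication bound known to us is that of~\cite{LWFM}, which gives the dimensions of the exchanged states that remove the fixed modes~\cite{WD} of one known system. The obstruction found here arises instead from requiring one design to work for all networks.

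Several ingredients are borrowed. Substitution of the frequency variable is classical; see, e.g.,~\cite{HTI}. Encoding noncommutative polynomials in linear pencils, and deducing nilpotency from the absence of singularities, follows Klep and Vol\v{c}i\v{c}~\cite{KV}. The resulting problem is one of spectral interpolation in the sense of~\cite{BFT}. Our count of fixed points is a multivalued counterpart of the Schwarz lemma and of its boundary version due to Burns and Krantz~\cite{BK}.

Sec.~\ref{sec:pre} collects preliminaries. Sec.~\ref{sec:rev} recalls retrofit control and formulates our questions. Sec.~\ref{sec:cha} characterizes the stability-preserving designs, Sec.~\ref{sec:thr} proves the thresholds, and Sec.~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}

{\it Notation:}
Let $\CC_+$ be the open right half-plane and $\DD$ the open unit disc. For $\beta\geq0$, put
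\[
 \HH_\beta:=\{s:\re s\geq\beta\}\cup\{\infty\},\qquad \HH:=\HH_0 .
\]
The coordinate $\lambda(s):=(s-1)/(s+1)$ maps $\HH$ onto $\overline{\DD}$ and $\infty$ to $1$. Orders of zeros are measured in this coordinate, so the order at $\infty$ is the relative degree. We write $\RH$ for the real rational matrices without poles in $\HH$, and $\zeta(s):=1/(s+1)$. A state-space system is stable if its state matrix is Hurwitz.

{\it Smith Form:}
The scalar elements of $\RH$ form a principal ideal domain, in which divisibility is decided by the zeros in $\HH$ and their orders. Every matrix in $\RH$ therefore has a Smith form~\cite{Vid}.

{\it McCoy's Theorem:}
Square complex matrices $m_i$ are simultaneously triangularizable if and only if $f(m)(m_im_l-m_lm_i)$ is nilpotent for all $i,l$ and all noncommutative polynomials $f$~\cite{McC}. This applies to infinite families by passing to a basis of their span.

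{\it Separation by Polynomials:}
The next lemma expresses the rational convexity of compact subsets of a rational curve. We include a proof for completeness.

\begin{lem}\label{lem:sep}
Let $g=(g_1,\ldots,g_d)$ be rational functions without poles in $\HH_\beta$, and let $x^0\in\CC^d\setminus g(\HH_\beta)$. Then some polynomial $f$ satisfies $f(x^0)=0$ and $f(g(z))\neq0$ for all $z\in\HH_\beta$.
\end{lem}
\begin{IEEEproof}
We may assume that $g$ is not constant. By L\"uroth's theorem, $g=h\circ\psi$, where $\psi$ is rational and the components of $h$ generate the field $\CC(t)$. After a M\"obius change of $t$, some component of $h$ has a pole at $\infty$. Then $\mathcal Y:=\psi(\HH_\beta)$ is a compact subset of $\CC$ containing no pole of $h$. The finite values of $h$ form an affine algebraic curve. If $x^0$ is off this curve, take $f=1-q$, where $q$ vanishes on the curve and $q(x^0)=1$. Suppose then that $x^0=h(t_0)$.

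The pole at $\infty$ makes $t$ integral over $\mathcal A:=\CC[h]$. Hence $\mathcal A[t]$ is a finitely generated $\mathcal A$-module in the fraction field of $\mathcal A$. Clearing denominators gives a nonzero polynomial $c$ with $c\,\CC[t]\subset\mathcal A$, and we may assume $c(t_0)=0$. Choose an affine function $\ell$ with $\ell(x^0)=0$ such that $\ell\circ h$ is not identically zero and does not vanish at any zero of $c$ in $\mathcal Y$. This is possible because $x^0\notin h(\mathcal Y)$.

Write $\ell\circ h=a/b$ in lowest terms, and factor $a=a_0a_1$ and $bc=a_0c_1$ with $a_0=\gcd(a,bc)$. Neither $a_0$ nor $b$ vanishes on $\mathcal Y$. Since $a_1$ and $c_1$ are coprime, Hermite interpolation of $\log a_1$ gives a polynomial $q$ for which $(e^{q}-a_1)/c_1$ is entire. If $p$ is a sufficiently long Taylor polynomial of this function, then $a_1+c_1p$ has no zero in $\mathcal Y$. The function
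\[
 \ell\circ h+cp=a_0(a_1+c_1p)/b
\]
belongs to $\mathcal A$, vanishes at $t_0$, and has no zero in $\mathcal Y$. Writing it as $f\circ h$ proves the claim.
\end{IEEEproof}

\section{Review of Retrofit Control and Problem Formulation}\label{sec:rev}

\subsection{Retrofit Controllers}

A subsystem is a real finite-dimensional system
\begin{equation}\label{eq:sub}
 \dot x=Ax+Lv+Bu,\quad w=\Gamma x,\quad y=Cx+Dv,
\end{equation}
with interconnection signals $v,w$, control input $u$, and measurement $y$. Its transfer matrices are $G_{wv},G_{wu},G_{yv},G_{yu}$. A controller $u=Ky$ is a retrofit controller if it preserves stability for every environment that stabilizes the subsystem through $(v,w)$. For a stable subsystem, this holds if and only if the Youla parameter $Q$ of $K$ is in $\RH$ and $G_{wu}QG_{yv}=0$~\cite{I21}. The same condition, with a modified parameter, holds for unstable subsystems~\cite[Theorem~1]{SII}. In both cases the map from $v$ to $w$ is unchanged.

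\subsection{Distributed Design with Communication Layers}

A \emph{catalog} is any set of types $\theta$, each with a model~\eqref{eq:sub}. We write $G_\theta$ for $G_{wv}$ of type $\theta$, and suppress $\theta$ in the other data. A \emph{preexisting network} consists of a finite list of types, with repetitions allowed, and an arbitrary real matrix $\Lambda$ that couples the stacked signals by $v=\Lambda w$. Every dynamic element of the network is thus a subsystem. Uncontrolled elements have $B=0$.

Fix $k\geq1$ and put $v^{(1)}:=v$ and $w^{(1)}:=w$. A subcontroller is a real finite-dimensional linear time-invariant system with inputs $y,v^{(2)},\ldots,v^{(k)}$ and outputs $u,w^{(2)},\ldots,w^{(k)}$. The \emph{messages} $w^{(j)}$, $j\geq2$, have the dimension of $w$ and are linear functions of the controller state. In the \emph{upgraded network}, the stacked signals satisfy
\[
 v^{(j)}=\Lambda w^{(j)},\qquad j=1,\ldots,k .
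\]
Each node therefore sums the messages of its neighbors with the weights of the physical coupling. No algebraic loop occurs.

\begin{defin}\label{def:des}
A \emph{$k$-layer design} assigns a subcontroller to each type. It is called
\begin{itemize}
\item \emph{$\beta$-stabilizing} if the upgraded network is stable whenever all eigenvalues of the preexisting network have real part less than $\beta$;
\item \emph{stability-preserving} if it is $0$-stabilizing;
\item \emph{damping} if the upgraded network is stable whenever the preexisting network has no eigenvalue in $\CC_+$;
\item \emph{pole-retaining} if the characteristic polynomial of every preexisting network, formed with minimal realizations of the $G_\theta$, divides that of the upgraded network.
\end{itemize}
\end{defin}
The eigenvalues omitted by minimal realizations are local modes that do not depend on $\Lambda$. The following assumption is made throughout.

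\begin{assum}\label{ass:sta}
For each type there is a real matrix $\Lambda_\theta$ such that $A+L\Lambda_\theta\Gamma$ is Hurwitz.
\end{assum}

Unstable subsystems are allowed. Replacing $v^{(j)}$ by $v^{(j)}-\Lambda_\theta w^{(j)}$ in every layer maps the admissible couplings and the admissible subcontrollers bijectively onto themselves, and it changes no closed loop. We perform this shift once. From now on $A$ is Hurwitz, and all transfer matrices refer to the shifted models.

Let $M_\theta$ be the transfer matrix of the isolated upgraded subsystem from $(v^{(j)})_{j=1}^k$ to $(w^{(j)})_{j=1}^k$. If this subsystem is stable, the Youla parameterization gives
\begin{equation}\label{eq:youla}
 M_\theta=\begin{bmatrix}G_\theta&0\\0&0\end{bmatrix}
 +\begin{bmatrix}G_{wu}&0\\0&I\end{bmatrix}Q_\theta
 \begin{bmatrix}G_{yv}&0\\0&I\end{bmatrix},
\end{equation}
where $Q_\theta\in\RH$ has strictly proper message rows. Conversely, every such $Q_\theta$ gives a stable upgraded subsystem: drive a stable realization of it by $y-G_{yu}u$ and $v^{(2)},\ldots,v^{(k)}$.

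For a network, let $\mathbf G$ collect the $G_\theta$ block diagonally. Let $\mathbf M$ collect the $M_\theta$ likewise, with the signals ordered by layer. Define
\[
 d(s):=\det(I-\Lambda\mathbf G(s)),\quad
 \tilde d(s):=\det(I-(I_k\otimes\Lambda)\mathbf M(s)).
\]
The eigenvalues of the preexisting network in $\HH$ are the zeros of $d$ there. The same holds for the upgraded network and $\tilde d$ if the isolated upgraded subsystems are stable.

\subsection{Zeros of a Catalog}

A \emph{test of order $(a,b)$} at $z_0\in\HH$ consists of a type $\theta$, a row $\eta$, and a column $\xi$. Both $\eta$ and $\xi$ are holomorphic near $z_0$ and nonzero at $z_0$. We require that $\eta G_{wu}$ vanish at $z_0$ to order at least $a$, and $G_{yv}\xi$ to order at least $b$. Let $\mu_u(z_0)$ and $\mu_y(z_0)$ be the suprema of $a$ and $b$ over all tests, and put
\begin{equation}\label{eq:nr}
 n:=\sum_{z\in\CC_+}\bigl(\mu_u(z)+\mu_y(z)\bigr),\quad
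 r:=\mu_u(\infty)+\mu_y(\infty).
\end{equation}
These numbers may be infinite, and $r\geq1$ because $G_{wu}$ is strictly proper. For scalar signals, $\mu_u(z)$ is the largest multiplicity of $z$ as a zero of any $G_{wu}$ in the catalog. If $v$ is measured, then $\mu_y\equiv0$.

The lower bounds count those zeros that the port models distinguish from all other frequencies. Define the divided difference
\[
 G_\theta[z,z']:=\frac{G_\theta(z)-G_\theta(z')}{\lambda(z)-\lambda(z')},
\]
extended continuously to $\HH\times\HH$. We say that $(a,b)$ is \emph{exposed} at $z_0$ if, for every $z\in\HH$, some test of order $(a,b)$ at $z_0$ satisfies
\begin{equation}\label{eq:exp}
 \eta(z_0)\,G_\theta[z,z_0]\,\xi(z_0)\neq0 .
\end{equation}
Let $\mu_0(z_0)$ be the supremum of $a+b$ over the exposed pairs, or zero if there are none. Put
\[
 n_0:=\sum_{z\in\CC_+}\mu_0(z)\leq n,\qquad r_0:=\max\{1,\mu_0(\infty)\}\leq r .
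\]

\begin{assum}\label{ass:inj}
For distinct $z,z'\in\HH$, some type has $G_\theta(z)\neq G_\theta(z')$.
\end{assum}

A catalog is \emph{nondegenerate} if Assumption~\ref{ass:inj} holds, $n_0=n$, and $r_0=r$. A single type with a scalar first-order $G_\theta$ ensures Assumption~\ref{ass:inj}, and all its tests satisfy~\eqref{eq:exp} for every $z$. In general, exposure fails only if the responses $\eta(z_0)G_\theta(\cdot)\xi(z_0)$ of all tests of that order are stationary at $z_0$, or all return to their values at $z_0$ at one other point of $\HH$. At $z_0=\infty$, exposure requires one such response to have relative degree one.

\subsection{Objective of this Paper}

We address three questions.
\begin{itemize}
\item[Q1:] Which $k$-layer designs are stability-preserving?
\item[Q2:] How many layers are necessary to move a pole, and how many to gain a uniform margin?
\item[Q3:] Are these numbers sufficient?
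\end{itemize}

\section{Characterization of Stability-Preserving Designs}\label{sec:cha}

This section answers Q1. The idea is that a network can evaluate any polynomial in the responses of its subsystems. Before the upgrade, the entries of these responses are scalars and commute. After it, they are $k\times k$ matrices acting on the layers. If the upgrade seriously violated an identity among the original entries, some stable network would detect the violation and become unstable.

\begin{theorem}\label{thm:cha}
Let Assumption~\ref{ass:sta} hold and let $\beta\geq0$. A $k$-layer design is $\beta$-stabilizing if and only if every isolated upgraded subsystem is stable and the following holds for each $s\in\HH$. There are an invertible $T\in\CC^{k\times k}$ and points $z_1(s),\ldots,z_k(s)\in\HH_\beta$, all independent of $\theta$, such that for every type
\begin{equation}\label{eq:tri}
 (T^{-1}\!\otimes I)M_\theta(s)(T\otimes I)=
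 \begin{bmatrix}G_\theta(z_1)&&*\\&\ddots&\\0&&G_\theta(z_k)\end{bmatrix}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The matrix $T\otimes I$ commutes with the layered coupling. Hence~\eqref{eq:tri} gives, for every network,
\begin{equation}\label{eq:fac}
 \tilde d(s)=\prod_{j=1}^k d(z_j(s)),
\end{equation}
which proves sufficiency.

For necessity, a single subsystem with $\Lambda=0$ shows that the isolated upgraded subsystems are stable. Thus, for every real $\Lambda$,
\begin{equation}\label{eq:imp}
 d\neq0\text{ on }\HH_\beta\quad\Longrightarrow\quad\tilde d\neq0\text{ on }\HH .
\end{equation}
This extends to complex $\Lambda$. Indeed, couple two copies of the list by
\[
 \begin{bmatrix}\re\Lambda&-\im\Lambda\\ \im\Lambda&\re\Lambda\end{bmatrix}.
\]
This matrix is similar to $\diag(\Lambda,\overline\Lambda)$ through a transformation acting only on the index of the copy. The two determinants of the doubled network are therefore $d(s)\overline{d(\bar s)}$ and $\tilde d(s)\overline{\tilde d(\bar s)}$, and $\HH_\beta$ is symmetric about the real axis.

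Let $i$ range over the triples consisting of a type, a component of $w$, and a component of $v$. Write $g_i$ for the corresponding entry of $G_\theta$. Write $m_i$ for the $k\times k$ matrix formed by the corresponding entries of the blocks of $M_\theta$. We claim that, for every noncommutative polynomial $f$ and every $s\in\HH$,
\begin{equation}\label{eq:spec}
 \operatorname{spec}f(m(s))\subset f(g(\HH_\beta)).
\end{equation}
It suffices to show that $f(m(s))$ is invertible if $f(g)$ has no zero in $\HH_\beta$. Since $g(\infty)=0$, we can then normalize $f=1-\sum_\alpha c_\alpha x^\alpha$, with nonempty words $x^\alpha$. For each word, build a chain with one subsystem per letter. Use only the input and output named by that letter, and set the other inputs to zero. Feed the start of every chain with the sum of the chain outputs weighted by the $c_\alpha$.

All signals in this network are determined by the common signal $e$ at the starts. The loop equation is $f(g(z))e=0$ before the upgrade and $f(m(s))e=0$ after it. Hence $d(z)=0$ exactly when $f(g(z))=0$, and $\tilde d(s)=0$ exactly when $f(m(s))$ is singular. Now~\eqref{eq:imp} proves~\eqref{eq:spec}.

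Fix $s$. Every polynomial $f(x)(x_ix_l-x_lx_i)$ vanishes on the scalar points $g(z)$, so its value at $m(s)$ is nilpotent by~\eqref{eq:spec}. By McCoy's theorem, one matrix $T$ triangularizes all $m_i(s)$. Fix $j$, and let $x^0_i$ be the $j$th diagonal entry of $T^{-1}m_i(s)T$. By~\eqref{eq:spec}, $f(x^0)\in f(g(\HH_\beta))$ for every polynomial $f$. Lemma~\ref{lem:sep} shows that any finitely many of the equations $g_i(z)=x_i^0$ have a common solution in $\HH_\beta$. By compactness, all of them have a common solution $z_j(s)$. This is~\eqref{eq:tri}.
\end{IEEEproof}

Theorem~\ref{thm:cha} is a separation principle that every stability-preserving design must obey. At each frequency, the upgraded network is a cascade of $k$ copies of the preexisting one, evaluated at the frequencies $z_j(s)$. A retrofit controller is the case $k=1$ and $z_1(s)=s$.

\section{Communication Thresholds}\label{sec:thr}

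This section answers Q2 and Q3. Theorem~\ref{thm:cha} associates with each design a $k$-valued map $s\mapsto\{z_j(s)\}$ of $\HH$ into itself. An exposed zero forces a fixed point of this map. We show that the map has room for only $k$ fixed points, unless it fixes every point.

\subsection{Lower Bounds}

In this subsection, Assumptions~\ref{ass:sta} and~\ref{ass:inj} hold and the design is stability-preserving. We regard all functions as functions of $\lambda\in\overline\DD$ and put $\lambda_j:=\lambda(z_j)$.

\begin{lem}\label{lem:reg}
The multiset $\{\lambda_1,\ldots,\lambda_k\}$ is uniquely determined by $\lambda$ and is continuous on $\overline\DD$. Outside a finite subset of $\DD$, its elements can locally be labeled as holomorphic functions. If $r_0\geq2$, there is a $k\times k$ matrix function $Z$, holomorphic near $1$, with $Z(1)=I$, whose eigenvalues are the $\lambda_j$ for $\lambda\in\overline\DD$ near $1$.
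\end{lem}
\begin{IEEEproof}
By~\eqref{eq:tri}, $\operatorname{tr}f(m(\lambda))=\sum_jf(g(\lambda_j))$ for every polynomial $f$. Polynomials in $g$ separate the points of $\overline\DD$, so these sums determine the multiset. The identities pass to limits, and continuity follows by compactness.

Take a nonconstant entry $g_i$. Each $\lambda_j$ is a root $\tau$ of the algebraic equation $\det(g_i(\tau)I-m_i(\lambda))=0$. For $\lambda$ outside a finite set, its distinct roots are locally holomorphic functions with distinct values. By continuity, each occurs in the multiset with locally constant multiplicity.

If $r_0\geq2$, then~\eqref{eq:exp} with $z=z_0=\infty$ gives an entry with $g_i'(1)\neq0$. Let $g_i^{-1}$ be its local inverse, which maps $0$ to $1$. All $M_\theta$ vanish at $\lambda=1$, so Assumption~\ref{ass:inj} gives $\lambda_j=1$ there for all $j$. By continuity, $Z:=g_i^{-1}(m_i)$, defined by the holomorphic functional calculus, has the stated properties.
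\end{IEEEproof}

For $0\leq t\leq1$, define
\begin{equation}\label{eq:Pi}
 \Pi_t(\lambda):=\prod_{j=1}^k(\lambda-t\lambda_j).
\end{equation}
By Lemma~\ref{lem:reg} and removal of isolated singularities, $\Pi_t$ is continuous on $\overline\DD$ and holomorphic in $\DD$. If $r_0\geq2$, it extends holomorphically across $\lambda=1$ as $\det(\lambda I-tZ)$.

\begin{lem}\label{lem:van}
For $z_0\in\CC_+$, the function $\Pi_1$ vanishes at $\lambda(z_0)$ to order at least $\mu_0(z_0)$. If $r_0\geq2$, it vanishes at $1$ to order at least $k+r_0-1$.
\end{lem}
\begin{IEEEproof}
Let $(a,b)$ be exposed at $z_0$, and put $\epsilon:=\lambda-\lambda(z_0)$. For a test of order $(a,b)$, define
\begin{align*}
 E(s)&:=(I_k\otimes\eta(s))\bigl(M_\theta(s)-I_k\otimes G_\theta(s)\bigr)(I_k\otimes\xi(s)),\\
 h(z,s)&:=\eta(s)\,G_\theta[z,s]\,\xi(s).
\end{align*}
By~\eqref{eq:tri}, $T^{-1}ET$ is triangular with diagonal entries $(\lambda_j-\lambda)h(z_j,s)$. By~\eqref{eq:youla}, for $j,l\geq2$,
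\[
 E_{11}=O(\epsilon^{a+b}),\ \ E_{1l}=O(\epsilon^{a}),\ \ E_{j1}=O(\epsilon^{b}),\ \ E_{jl}=O(1).
\]
If $z_0=\infty$, rows $2,\ldots,k$ carry one more factor $\epsilon$, since $G_\theta$ and the message rows of $Q_\theta$ are strictly proper.

All these properties survive linear combinations of the pairs $(E,h)$, because $T$ is common to all types. By exposure, some combination of at most $k$ tests satisfies $h(z_j(z_0),z_0)\neq0$ for every $j$. For this combination,
\[
 |\det E|=|\Pi_1|\prod_j|h(z_j(s),s)|,
\]
and the last product is bounded away from zero for $s\in\HH$ near $z_0$. Finally, $\det E=O(\epsilon^{a+b})$, and $\det E=O(\epsilon^{a+b+k-1})$ if $z_0=\infty$.
\end{IEEEproof}

\begin{prop}\label{prop:low}
Let Assumptions~\ref{ass:sta} and~\ref{ass:inj} hold.

(a) If $k<n_0+\lfloor r_0/2\rfloor$, every stability-preserving $k$-layer design is pole-retaining.

(b) If a $k$-layer design is $\beta$-stabilizing with $\beta>0$, then $k\geq n_0+r_0-1$. Moreover, $\beta\leq\re z_0$ for every $z_0\in\CC_+$ with $\mu_0(z_0)>0$.
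\end{prop}
\begin{IEEEproof}
For $t<1$, the function $\Pi_t$ has no zero on the unit circle, and $\Pi_0=\lambda^k$. Hence $\Pi_t$ has exactly $k$ zeros in $\DD$.

{\it Step 1: interior zeros.}
Suppose that $\Pi_1\not\equiv0$. By Lemma~\ref{lem:van} and Rouch\'e's theorem, each $z_0\in\CC_+$ attracts at least $\mu_0(z_0)$ zeros of $\Pi_t$ as $t\uparrow1$. Applying this to finitely many points at a time gives $n_0\leq k$. Fix small disjoint closed discs in $\DD$ around the points $\lambda(z_0)$ with $\mu_0(z_0)>0$, with no zero of $\Pi_1$ on their boundaries. They contain at least $n_0$ zeros of any holomorphic function uniformly close enough to $\Pi_1$.

{\it Step 2: zeros near infinity.}
Still assuming $\Pi_1\not\equiv0$, let $r_0\geq2$. The order $\sigma$ of the zero of $\Pi_1$ at $1$ is finite, and $\sigma\geq k+r_0-1$. Consider the lens
\[
 \mathcal U:=\DD\cap\{|\lambda-1|<\varepsilon\},
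\]
with $\varepsilon$ so small that it misses the discs of Step~1. Traverse its boundary positively.

Along the arc $|\lambda-1|=\varepsilon$, the argument of $\Pi_1$ increases by $\sigma\pi+O(\varepsilon)$. The same holds for $\Pi_t$, up to an error that vanishes as $t\uparrow1$. Along the arc on the unit circle, write
\[
 \Pi_t=\lambda^k\prod_j(1-t\lambda_j/\lambda).
\]
Each factor in the product has positive real part. The sum of their principal arguments is continuous and lies in $(-k\pi/2,k\pi/2)$, and the argument of $\lambda^k$ increases. Hence the argument of $\Pi_t$ changes by at least $-k\pi$ along this arc.

Take first $\varepsilon$ small and then $t$ close to $1$. The number of zeros of $\Pi_t$ in $\mathcal U$ exceeds $(\sigma-k)/2-1/4$. Being an integer, it is at least $\lceil(r_0-1)/2\rceil=\lfloor r_0/2\rfloor$. Together with Step~1, this proves, also when $r_0=1$,
\begin{equation}\label{eq:count}
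 \Pi_1\not\equiv0\quad\Longrightarrow\quad k\geq n_0+\lfloor r_0/2\rfloor .
\end{equation}

{\it Step 3: proof of (a).}
By~\eqref{eq:count}, $\Pi_1\equiv0$. Thus for every $s\in\CC_+$, one of the $z_j(s)$ equals $s$. Fix a list of types. Let $\chi(s,\Lambda)$ and $\tilde\chi(s,\Lambda)$ be the preexisting and upgraded characteristic polynomials in Definition~\ref{def:des}. Then $\chi=\chi(s,0)d$ and $\tilde\chi=\tilde\chi(s,0)\tilde d$. By~\eqref{eq:fac}, $\chi(s,\cdot)$ divides $\tilde\chi(s,\cdot)$ in $\CC[\Lambda]$ for each $s\in\CC_+$.

Expand $\tilde\chi/\chi$ in powers of the entries of $\Lambda$. The coefficients are rational in $s$. Those of degree greater than $\deg_\Lambda\tilde\chi$ vanish on $\CC_+$, and hence identically. Therefore $\chi$ divides $\tilde\chi$ in $\CC(s)[\Lambda]$. A minimal system has no fixed mode under unstructured static output feedback~\cite{WD}, so $\chi$ has no nonconstant factor depending on $s$ alone. By Gauss's lemma, $\chi$ divides $\tilde\chi$ in $\CC[s,\Lambda]$. Specializing $\Lambda$ proves (a).

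{\it Step 4: proof of (b).}
By Theorem~\ref{thm:cha} and uniqueness, all $z_j(s)$ lie in $\HH_\beta$. Hence $\Pi_1\neq0$ for $0\leq\re s<\beta$. Lemma~\ref{lem:van} gives the bound on $\beta$, and Step~1 gives $k\geq n_0$. It remains to treat $r_0\geq2$.

As $\lambda\to1$, the ratios $(\lambda_j-1)/(\lambda-1)$ tend to the eigenvalues $a_j$ of $Z'(1)$. Let exactly $p$ of these equal $1$, and let $s\to\infty$ along the imaginary axis. If $a_j\neq1$, then $|\lambda-\lambda_j|\geq c|\lambda-1|$ for some $c>0$. If $a_j=1$, then eventually
\[
 |\lambda-\lambda_j|=\tfrac12|s-z_j|\,|\lambda-1|\,|\lambda_j-1|\geq\tfrac{\beta}{4}|\lambda-1|^2 .
\]
Consequently $\sigma\leq k+p$, and so $p\geq r_0-1$.

Now define $\Pi_t^\rho$ by~\eqref{eq:Pi} with each $z_j$ replaced by $\rho z_j$, where $\rho>1$. For $t<1$, it also has exactly $k$ zeros in $\DD$. Fix $\rho$ so close to $1$ that, for $t$ close to $1$, at least $n_0$ of them lie in the discs of Step~1. The map $z\mapsto\rho z$ induces an automorphism of $\DD$ that fixes $1$ with derivative $1/\rho$. Therefore, as $t\uparrow1$,
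\[
 \frac{\Pi_t^\rho(1+(1-t)x)}{(1-t)^k}\longrightarrow\prod_{j=1}^k\Bigl(1+\bigl(1-\tfrac{a_j}{\rho}\bigr)x\Bigr)
\]
locally uniformly in $x\in\CC$. The limit has a zero of order $p$ at $x=-\rho/(\rho-1)<0$. By Hurwitz's theorem, $\Pi_t^\rho$ has $p$ further zeros that tend to $1$ from inside $\DD$. Hence $k\geq n_0+p\geq n_0+r_0-1$.
\end{IEEEproof}

Proposition~\ref{prop:low} answers Q2. It also shows how much the retrofit limitation persists. If the catalog contains an uncontrolled type with a scalar first-order port, then $n_0=\infty$, and no number of layers allows a stability-preserving design to move a pole.

\subsection{Design of the Subcontrollers}

We now attain these bounds. The idea is to prescribe $k$ maps $\phi_j$ whose fixed points account for the zeros. A companion matrix then mixes the layers so that the physical actuator and sensor can implement them.

\begin{prop}\label{prop:up}
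Let Assumption~\ref{ass:sta} hold. Suppose that $n$ and $r$ are finite and that $\mu_u=\mu_y=0$ at every finite point of the imaginary axis. List the points of $\CC_+$ with multiplicity $\mu_u+\mu_y$ as $\gamma_1,\ldots,\gamma_n$.

(a) If $k\geq n+\lfloor r/2\rfloor$, there is a damping $k$-layer design.

(b) If $k\geq n+r-1$, there is a $\beta$-stabilizing $k$-layer design for every $\beta>0$ that is smaller than all $\re\gamma_j$.
\end{prop}
\begin{IEEEproof}
Choose scalars $\nu_u,\nu_y\in\RH$ whose zeros in $\HH$ have exactly the orders $\mu_u,\mu_y$. Since $n$ is finite, each $G_{wu}$ has full row rank. The last row of the left unimodular factor that brings $G_{wu}$ to Smith form is an admissible $\eta$ at every point. Hence the last invariant factor of $G_{wu}$ divides $\nu_u$. The same reasoning applies to the columns of $G_{yv}$. Thus each type has $X_\theta,Y_\theta\in\RH$ with
\begin{equation}\label{eq:XY}
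 G_{wu}X_\theta=\nu_uI,\qquad Y_\theta G_{yv}=\nu_yI .
\end{equation}

Take $0<\kappa<1$. In case (b), take it so small that $(1-\kappa)\re\gamma_j\geq\beta$ for all $j$. Define
\[
 \phi_j(s):=\begin{cases}
 \kappa s+(1-\kappa)\gamma_j,& j\leq n,\\
 s+\zeta(s),& j>n\text{ in case (a)},\\
 s+\beta,& j>n\text{ in case (b)}.
 \end{cases}
\]
For finite $s\in\HH$, we have $\phi_j(s)\in\CC_+$, and $\phi_j(s)\in\HH_\beta$ in case (b). Put
\[
 \delta_j:=\frac{s-\phi_j}{\phi_j+1},\qquad
 \prod_{j=1}^k(x-\delta_j)=x^k+\sum_{l=0}^{k-1}c_lx^l .
\]
The $\delta_j$ have no poles in $\HH$, and the list of the $\gamma_j$ is closed under conjugation. Hence $c_l\in\RH$. For $j\leq n$, $\delta_j$ vanishes at $\gamma_j$. For $j>n$, it has relative degree two in case (a) and one in case (b). In both cases the bound on $k$ makes $c_0$ vanish at $\infty$ to order at least $r-1$. Therefore $\nu_u\nu_y/\zeta$ divides $c_0$.

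Let $\Delta:=-c_0$ if $k=1$, and otherwise
\[
 \Delta:=\begin{bmatrix}
 0&&&&-c_0/\nu_y\\
 \nu_y&0&&&-c_1\\
 &1&\ddots&&\vdots\\
 &&\ddots&0&-c_{k-2}\\
 &&&1&-c_{k-1}
 \end{bmatrix}.
\]
Its eigenvalues are the $\delta_j$, and
\begin{equation}\label{eq:Delta}
 \Delta=D_u\Delta_0D_y,\qquad\Delta_0\in\RH,
\end{equation}
where $D_u:=\diag(\nu_u/\zeta,I_{k-1})$ and $D_y:=\diag(\nu_y,I_{k-1})$ belong to $\RH$. The matrix $\Omega:=\zeta(I+\Delta)$ has the eigenvalues $\zeta(\phi_j)$ and is the same for all types.

For a given type, put $A_1:=A+I$, so that $G_\theta=\Gamma(I-\zeta A_1)^{-1}\zeta L$. We aim at
\begin{equation}\label{eq:M}
 M_\theta:=(I_k\otimes\Gamma)S^{-1}(\Omega\otimes L),\quad S:=I-\Omega\otimes A_1 .
\end{equation}
Since $A$ is Hurwitz and $\phi_j(\HH)\subset\HH$, we have $S^{-1}\in\RH$. Triangularizing $\Omega(s)$ shows that~\eqref{eq:tri} holds with $z_j=\phi_j(s)$.

It remains to realize~\eqref{eq:M} in the form~\eqref{eq:youla}. Let $S_0:=I_k\otimes(I-\zeta A_1)$. Two applications of the resolvent identity give
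\begin{align*}
 M_\theta-I_k\otimes G_\theta&=\zeta\,(I_k\otimes\Gamma)S_0^{-1}FS_0^{-1}(I_k\otimes L),\\
 F&:=\Delta\otimes I+\zeta(\Delta\otimes I)S^{-1}(\Delta\otimes A_1).
\end{align*}
The factors outside $F$ act identically on all layers, so $D_u$ and $D_y$ can be moved through them. By~\eqref{eq:Delta},
\[
 M_\theta-I_k\otimes G_\theta=\zeta(D_u\otimes I)W_\theta(D_y\otimes I)
\]
for some $W_\theta\in\RH$. In view of~\eqref{eq:XY}, the parameter
\[
 Q_\theta:=\begin{bmatrix}X_\theta&0\\0&\zeta I\end{bmatrix}W_\theta
 \begin{bmatrix}Y_\theta&0\\0&I\end{bmatrix}
 +\begin{bmatrix}0&0\\0&I_{k-1}\otimes G_\theta\end{bmatrix}
\]
produces $M_\theta$. It lies in $\RH$ and has strictly proper message rows. Finally,~\eqref{eq:fac} reads $\tilde d(s)=\prod_jd(\phi_j(s))$. This has no zero in $\HH$ if $d$ has none in $\CC_+$ in case (a), or none in $\HH_\beta$ in case (b).
\end{IEEEproof}

The designers need to share only the matrix $\Delta$, which depends on the catalog through its zeros. Each then computes $Q_\theta$ from its own model. Combining the two propositions gives the main result, which answers Q3.

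\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sta} hold. Suppose that the catalog is nondegenerate and that $\mu_u=\mu_y=0$ at every finite point of the imaginary axis. Let $n$ and $r$ be given by~\eqref{eq:nr}, and let $k\geq1$.

(a) If $k<n+\lfloor r/2\rfloor$, every stability-preserving $k$-layer design is pole-retaining.

(b) A damping $k$-layer design exists if and only if $k\geq n+\lfloor r/2\rfloor$.

(c) A $\beta$-stabilizing $k$-layer design exists for some $\beta>0$ if and only if $k\geq n+r-1$. The supremum of the attainable $\beta$ is then $\min_j\re\gamma_j$, or $\infty$ if $n=0$.
\end{theorem}
\begin{IEEEproof}
In view of Propositions~\ref{prop:low} and~\ref{prop:up}, we only need to check that a pole-retaining design is not damping. Some $G_\theta$ is nonzero at a real point of $\CC_+$, so a real rank-one coupling $\Lambda$ makes that type unstable. At the smallest $t>0$ for which $t\Lambda$ fails to stabilize it, there is a pole on the imaginary axis and none in $\CC_+$. A pole-retaining design keeps this pole.
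\end{IEEEproof}

\subsection{Example}

Consider the types
\[
 w=\frac{1}{s+1}\,v+\frac{\gamma-s}{(s+1)^2}\,u,\qquad y=v,
\]
where $\gamma$ ranges over a set of positive numbers. This catalog is nondegenerate, $r=1$, and $n$ is the number of values of $\gamma$.

With one value, every marginally stable network can be stabilized without communication. With $\gamma\in\{1,2\}$, no stability-preserving design without communication moves any pole. One message suffices in this case. For $\kappa=1/2$, the construction gives $\delta_1=(s-1)/(s+3)$, $\delta_2=(s-2)/(s+4)$, and
\begin{align*}
 u&=\frac{(s+1)(s-1)(s-2)}{(s+3)(s+4)(s-\gamma)}\,v^{(2)},\\
 w^{(2)}&=\frac{1}{s+1}\bigl(y+(1+\delta_1+\delta_2)v^{(2)}\bigr),
\end{align*}
where the factor $s-\gamma$ is canceled before realization. Both types then have the same $M_\theta$, with eigenvalues $2/(s+3)$ and $2/(s+4)$. In a network of any size, each pole $s_0$ is replaced by $2s_0-1$ and $2s_0-2$, and all other eigenvalues are stable local modes. If $\gamma$ ranges over an interval, however short, every stability-preserving design with finitely many layers is pole-retaining.

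\section{Conclusion}\label{sec:con}

For linear designs that communicate over copies of an unknown static coupling, we have characterized stability preservation and determined the cost of moving network poles. Under the assumptions of Theorem~\ref{thm:main}, all poles stay in place with fewer than $n+\lfloor r/2\rfloor$ layers. That number suffices to damp every undamped oscillation, and exactly $n+r-1$ layers are needed for a uniform margin.

The lower bounds use repeated types and couplings of unbounded gain, the latter as in the definition of retrofit controllers. For degenerate catalogs, Propositions~\ref{prop:low} and~\ref{prop:up} leave a gap. We have not determined the thresholds for bounded couplings, for messages with direct feedthrough, or for messages sent through the transposed coupling $\Lambda^{\sf T}$.

\begin{thebibliography}{99}
\bibitem{LD} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~9, 2010.
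\bibitem{I18} T.~Ishizaki, T.~Sadamoto, J.~Imura, H.~Sandberg, and K.~H.~Johansson, ``Retrofit control: Localization of controller design and implementation,'' \emph{Automatica}, vol.~95, 2018.
\bibitem{I21} T.~Ishizaki, H.~Sasahara, M.~Inoue, T.~Kawaguchi, and J.~Imura, ``Modularity-in-design of dynamical network systems: Retrofit control approach,'' arXiv:1902.01625.
\bibitem{SII} H.~Sasahara, T.~Ishizaki, and J.~Imura, ``Parameterization of retrofit controllers,'' arXiv:1911.04915, 2019.
\bibitem{Pack} A.~Packard, ``Gain scheduling via linear fractional transformations,'' \emph{Syst. Control Lett.}, vol.~22, no.~2, 1994.
\bibitem{LCD} C.~Langbort, R.~S.~Chandra, and R.~D'Andrea, ``Distributed control design for systems interconnected over an arbitrary graph,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{MV} P.~Massioni and M.~Verhaegen, ``Distributed control for identical dynamically coupled systems: A decomposition approach,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
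\bibitem{PV} R.~Pates and G.~Vinnicombe, ``Scalable design of heterogeneous networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, 2017.
\bibitem{SMF} D.~Saccani, L.~Massai, and G.~Ferrari-Trecate, ``Distributed performance boosting through neural control for plug-and-play networks,'' arXiv:2610.23292, 2026.
\bibitem{FLJ} F.~Farokhi, C.~Langbort, and K.~H.~Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' \emph{Automatica}, vol.~49, no.~2, 2013.
\bibitem{LWFM} F.~Liu, L.~Wang, D.~Fullmer, and A.~S.~Morse, ``Distributed feedback control of multi-channel linear systems,'' arXiv:1912.03890.
\bibitem{WD} S.-H.~Wang and E.~J.~Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, 1973.
\bibitem{HTI} S.~Hara, H.~Tanaka, and T.~Iwasaki, ``Stability analysis of systems with generalized frequency variables,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, 2014.
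\bibitem{KV} I.~Klep and J.~Vol\v{c}i\v{c}, ``Free loci of matrix pencils and domains of noncommutative rational functions,'' \emph{Comment. Math. Helv.}, vol.~92, pp.~105--130, 2017.
\bibitem{BFT} H.~Bercovici, C.~Foias, and A.~Tannenbaum, ``A spectral commutant lifting theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~325, 1991.
\bibitem{BK} D.~M.~Burns and S.~G.~Krantz, ``Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary,'' \emph{J. Amer. Math. Soc.}, vol.~7, 1994.
\bibitem{Vid} M.~Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.
\bibitem{McC} N.~H.~McCoy, ``On the characteristic roots of matric polynomials,'' \emph{Bull. Amer. Math. Soc.}, vol.~42, 1936.
\end{thebibliography}

\end{document}
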